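# Generalized Deadlock Resolution by One Feedback Vertex Set and Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit minimum cost deadlock resolution in a wait-for graph with $n_a$ AND nodes and $n_o$ OR nodes. Jain, Hajiaghayi and Talwar approximated this problem within the smaller of $O(n_o\log n_a\log\log n_a)$ and $O(n_a\log n_o)$. The first bound is the harder one, and they obtain it by extending feedback vertex set algorithms to a rooted problem called handle removal. We show that this extension is unnecessary. Once the cycles of AND nodes are broken, the OR nodes can be released one at a time by minimum cuts. This gives a shorter proof and the stronger ratio $n_o+O(\log n_a\log\log n_a)$. We prove the feedback vertex set bound that we use. For completeness we also prove their second bound, by their argument, and derive their directed Steiner tree hardness from a known circuit construction.

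## 1 Introduction

Picture a kitchen in which every cook holds some utensils and waits for others. One cook needs both the pan and the whisk. Another needs a knife, and any knife will do. If nobody can proceed, some dishes must be abandoned, and we would like to waste as little as possible. Now suppose that several cooks of the first kind wait for one another in a circle. Nothing that happens elsewhere in the kitchen can help them, so one of them has to give up. We may as well deal with all such circles at the outset. This observation is the basis of our proof.

In a database, the cooks are transactions and the utensils are locks. A transaction that needs all the resources it requested is an AND node, and one that needs any one of them is an OR node. The generalized deadlock resolution problem (GDR) asks for a cheapest set of transactions to kill so that the others can be completed.

Awerbuch and Micali [1] showed how to find a solution that is minimal under inclusion. With AND nodes alone, GDR is the directed feedback vertex set problem. There, the work of Seymour [7] and Even, Naor, Schieber and Sudan [4] gives an $O(\log n\log\log n)$ approximation on $n$ nodes. Jain, Hajiaghayi and Talwar [5] studied the approximability of the general problem. They reduced directed Steiner tree to it, and their main algorithmic result is the ratio

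$$O\big(\min\{\,n_o\log n_a\log\log n_a,\ \ n_a\log n_o\,\}\big) \tag{1}$$

[5, Theorems 6 and 7]. Each factor in such an expression is understood to be at least 1.

Their algorithm for the first term releases one OR node per round. Each round solves *handle removal* problems, in which one must destroy all cycles reachable from a given root. This requires a linear program over handles, a separation oracle for it, and a modified form of Seymour's rounding theorem, which [5] states without proof. A further gadget allows OR nodes to be killed.

### 1.1 Our Results

Put $\alpha(0)=0$ and $\alpha(k)=8\ln(8k)\,\ln\log_2(8k)$ for $k\ge1$. Let $\Delta$ be the largest number of OR out-neighbors of an AND node, or 1 if there are no such neighbors. We prove the following strengthening of (1).

**Theorem 1.** *GDR with nonnegative weights has a deterministic polynomial time approximation algorithm with ratio*

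$$\min\{\,n_o+\alpha(n_a),\ \ 1+n_a(1+\ln\Delta)\,\}.$$

Our contribution is the proof of the first term, in Section 4.2. From [5] we keep the idea of examining the first OR node in an optimal schedule. The change is that we kill a feedback vertex set of the AND nodes before the rounds begin. After that, a round is an ordinary minimum cut computation. Handles, their linear program, the modified rounding theorem and the gadget all disappear. We also pay the logarithmic factor once instead of once per round, which turns the product in (1) into a sum. Minimum vertex cuts were used for deadlock resolution earlier by Lin and Chen (see the account in [6]), but we have not seen this reduction or the additive bound before.

Feedback vertex set is a special case of GDR, so any proof of (1) must contain a bound for it. We prove one in Section 4.1. The argument there is Seymour's distance sweep [7], arranged for weighted nodes. The second term of Theorem 1 already has an elementary proof in [5], which we follow in Section 4.3. The only tools we use without proof are shortest paths, maximum flow, the ellipsoid method and the greedy bound for hitting set.

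Section 3 is independent of Theorem 1. It obtains the hardness result of [5] from a directed version of a construction that Bazgan, Chopin, Nichterlein and Sikora [2] used for target set selection. We do not treat the permanent variant of the problem or the natural LP studied in [5].

## 2 Problem Definition and Preliminary Results

An instance is a directed graph $G=(V,E)$ without loops, with $n_a$ AND nodes, $n_o$ OR nodes and rational weights $w_v\ge0$. An edge $(u,v)$ means that $u$ waits for $v$. Paths and cycles are directed, and a single node counts as a path. We write $w(K)=\sum_{v\in K}w_v$. A *feedback vertex set* is a set of nodes that meets every cycle.

A set $K\subseteq V$ of killed nodes is a *solution* if $V\setminus K$ has an ordering, called a *schedule*, such that

- all out-neighbors of each scheduled AND node are in $K$ or come earlier, and
- some out-neighbor of each scheduled OR node is in $K$ or comes earlier.

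We write OPT for the minimum weight of a solution of the input graph.

Our algorithms repeatedly kill a set $C$ and then *clear* the graph. To clear, mark the nodes of $C$ as finished. As long as possible, also mark any AND node whose out-neighbors are all finished and any OR node with a finished out-neighbor. Then delete the finished nodes.

**Proposition 1.** *Let $H$ be the graph left after killing $C$ and clearing. Any solution of $H$, together with $C$, is a solution of $G$. The optimum of $H$ is at most that of $G$.*

*Proof.* For the first statement, schedule the finished nodes outside $C$ in the order they were marked, and then follow the schedule of $H$. For the second, note that an OR node of $H$ has lost no out-neighbor. Hence any solution and schedule of $G$ restrict to a solution and schedule of $H$. ∎

### 2.1 Some Special Cases

We record what happens among nodes of a single kind.

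**Proposition 2.** *(a) Every solution meets every cycle of AND nodes.*

*(b) Let $R$ be a set of AND nodes that induces an acyclic graph and has all its out-neighbors in $R\cup C$. Then killing $C$ finishes every node of $R$.*

*Proof.* If a cycle of AND nodes survived, its earliest node in the schedule would wait for a later one. This proves (a). For (b), take the nodes of $R$ in reverse topological order. ∎

**Proposition 3** (stated in [5]). *GDR with only OR nodes is solvable in polynomial time.*

*Proof.* A set $K$ is a solution exactly when every node can reach $K$. Indeed, in a schedule we can step to earlier out-neighbors until we arrive in $K$. Conversely, we can schedule the nodes by increasing distance to $K$. So it is optimal to kill a cheapest node in each strongly connected component that has no outgoing edge. ∎

## 3 Hardness Results

In directed Steiner tree we are given a directed graph with edge costs, a root $r$ and a set of terminals. We seek a cheapest edge set through which $r$ reaches every terminal. The reduction below uses only the fact that a small monotone circuit can test feasibility.

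**Theorem 2** ([5]). *Directed Steiner tree reduces to GDR in polynomial time, preserving the approximation ratio.*

*Proof.* Assume that the instance is feasible, has $N$ nodes, and has a terminal other than $r$. Let the Boolean input $y_e$ indicate that edge $e$ is chosen. Define $\rho_{v,0}$ to be true just for $v=r$, and put

$$\rho_{v,i}=\rho_{v,i-1}\vee\bigvee_{e=(u,v)}(\rho_{u,i-1}\wedge y_e).$$

The chosen edges are feasible exactly when $\rho_{t,N}$ holds for every terminal $t$. After eliminating constants, this is a polynomial size circuit of AND and OR gates. Call its output gate $z$.

Regard the circuit as a wait-for graph in which each gate waits for its arguments. As in [2], let each input be a node that waits only for $z$. Give $y_e$ the cost of $e$, and make each gate more expensive than all the inputs together.

We claim that a set $K$ of inputs is a solution exactly when setting $K$ to true, and the other inputs to false, satisfies the circuit. If it does, schedule the true gates in order of evaluation, then the surviving inputs, and then the other gates in order of evaluation. Conversely, no surviving input precedes $z$ in a schedule. By induction along the schedule, every gate up to and including $z$ is therefore true.

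Finally, a solution that kills a gate can be replaced by the cheaper solution that kills all inputs. ∎

## 4 Approximation Algorithms

Section 4.1 treats ordinary feedback vertex set. Sections 4.2 and 4.3 give the two ratios of Theorem 1, which follows by running both algorithms and keeping the cheaper answer.

### 4.1 Cycle Removal Algorithm

**Theorem 3** (cf. [4, 7]). *Minimum weight feedback vertex set in a directed graph on $k$ nodes has a deterministic polynomial time $\alpha(k)$-approximation.*

Consider the linear program that minimizes $\sum_v w_vx_v$ subject to $0\le x_v\le1$ and $\sum_{v\in Q}x_v\ge1$ for every cycle $Q$. A shortest cycle computation separates its constraints, so the ellipsoid method finds an optimal $x$. Its value $\tau$ is at most the weight of any feedback vertex set. If $\tau=0$, we return the support of $x$. Otherwise define

$$c_v=4+\frac{4k\,w_v}{\tau},\qquad \mu(U)=\sum_{v\in U}c_vx_v,\qquad L=4\ln\log_2(8k).$$

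Then $c_v\ge4$ and $\mu(V)\le8k$. Let $f(z)=z\ln z$ for $z\ge1$ and $f(z)=0$ for $0\le z<1$. This function is nondecreasing.

**Claim.** *If $G[U]$ contains a cycle, then $U$ has a partition $(A,S,B)$ with $S\neq\emptyset$, with no edge from $A$ to $B$, and with*

$$c(S)+Lf(\mu(A))+Lf(\mu(B))\le Lf(\mu(U)). \tag{2}$$

*Proof.* Let $(u,s)$ be an edge of a cycle $Q$ in $G[U]$. Put $m=\mu(U)$, so that $4\le m\le8k$. Give every edge leaving a node $v$ the length $x_v$, and let $d(v)\in[0,\infty]$ be the distance from $s$ to $v$ in $G[U]$. For $0\le t<1$, partition $U$ into

$$A_t=\{v: d(v)+x_v\le t\},\quad S_t=\{v: d(v)\le t<d(v)+x_v\},\quad B_t=\{v: t<d(v)\}.$$

By the triangle inequality, no edge goes from $A_t$ to $B_t$. A shortest path from $s$ to $u$ forms a cycle with $(u,s)$, so $d(u)+x_u\ge1$. Thus $s\notin B_t$ and $u\notin A_t$, and $Q$ must meet $S_t$ on its way from $s$ to $u$. In particular $c(S_t)\ge4$.

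Let $p(t)=\frac1m\int_0^t c(S_r)\,dr$. A node $v$ contributes at most $c_vx_v$ to this integral. It contributes that full amount if $v\in A_t$, and nothing if $v\in B_t$. Therefore

$$p(1)\le1,\qquad \mu(A_t)\le m\,p(t),\qquad \mu(B_t)\le m(1-p(t)).$$

Now restrict $t$ to $[\frac14,\frac34]$. The function $p$ is piecewise linear with slope at least $4/m$, so $1/m\le p(t)\le1-1/m$. Writing $h(q)=-q\ln q-(1-q)\ln(1-q)$, we get

$$f(m)-f(\mu(A_t))-f(\mu(B_t))\ \ge\ f(m)-f(mp(t))-f(m-mp(t))\ =\ m\,h(p(t)).$$

It remains to find $t$ with $c(S_t)\le L\,m\,h(p(t))$. Substituting $q=p(t)$ and using $h(q)=h(1-q)$ gives

$$\int_{1/4}^{3/4}\frac{c(S_t)}{m\,h(p(t))}\,dt\ \le\ \int_{1/m}^{1-1/m}\frac{dq}{h(q)}\ \le\ 2\int_{1/m}^{1/2}\frac{dq}{q\ln(1/q)}\ =\ 2\ln\log_2m\ \le\ \frac L2.$$

Hence the first integrand is at most $L$ for some $t$. ∎

*Proof of Theorem 3.* Start with $U=V$. If $G[U]$ is acyclic, do nothing. Otherwise delete the set $S$ of the Claim and recur on $A$ and on $B$. Every cycle of $G[U]$ that avoids $S$ lies within $A$ or within $B$, so the deleted nodes form a feedback vertex set $F$. Summing (2) over the recursion gives

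$$4|F|+\frac{4k}{\tau}\,w(F)=c(F)\le Lf(8k)=8kL\ln(8k), \tag{3}$$

and so $w(F)\le\alpha(k)\,\tau$.

As $t$ ranges over $[\frac14,\frac34]$, at most $2|U|+1$ partitions occur. We try them all and minimize the left side of (2). It suffices to do so within an additive error of 1, since there are at most $|F|$ splits and the term $4|F|$ in (3) absorbs the errors. The running time is therefore polynomial. ∎

### 4.2 Few OR Nodes Algorithm

We now come to the main step.

**Theorem 4.** *Given a $\beta$-approximate minimum weight feedback vertex set of the graph induced by the AND nodes, one can find a GDR solution of weight at most $(\beta+n_o)\,\mathrm{OPT}$ in polynomial time. In particular, GDR has an $(n_o+\alpha(n_a))$-approximation.*

*Proof.* Call a set of nodes a *$v$-cut* if it meets every path from $v$ to an OR node in the current graph. A $v$-cut may contain endpoints of these paths, and it must contain $v$ if $v$ is itself an OR node. One maximum flow computation with node capacities finds a cheapest $v$-cut. The algorithm has two steps.

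1. Kill the given feedback vertex set and clear the graph.
2. While an OR node remains, compute a cheapest $v$-cut for every $v$ that is an OR node or an out-neighbor of one. Kill the cheapest of these cuts and clear the graph.

By Proposition 2(a), Step 1 costs at most $\beta\cdot\mathrm{OPT}$. From then on the AND nodes induce an acyclic graph. By Proposition 2(b), the cleared graph is thus empty as soon as it has no OR node. It suffices to show that each round of Step 2 finishes an OR node and costs at most OPT.

*Each round finishes an OR node.* Let $C$ be the chosen $v$-cut. We may assume that $C$ contains no OR node. Then $v$ is an AND node, and some OR node $u$ waits for it. If $v\notin C$, the nodes reachable from $v$ by paths avoiding $C$ are all AND nodes, and they finish by Proposition 2(b). So $v$ finishes whether or not it is in $C$, and then $u$ finishes.

*Each round costs at most* OPT. Let $K$ be an optimal solution of the current graph. By Proposition 1, $w(K)\le\mathrm{OPT}$. We show that $K$ is a $v$-cut for some $v$ that the algorithm tries. If $K$ contains an OR node, take that node as $v$. Otherwise, let $u$ be the first OR node in a schedule for $K$, and let $P$ be the set of nodes scheduled before $u$. Some out-neighbor $v$ of $u$ lies in $P\cup K$. The nodes of $P$ are AND nodes, so all their out-neighbors lie in $P\cup K$. A path from $v$ that avoids $K$ therefore stays in $P$ and never reaches an OR node. ∎

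### 4.3 Few AND Nodes Algorithm

Here we follow [5] and release one AND node per round. We use Chvátal's bound [3]: given at most $\Delta$ nonempty sets of weighted elements, the greedy algorithm finds a set meeting all of them whose weight is within a factor $1+\ln\Delta$ of the minimum.

For an OR node $v$ of the current graph, let $R(v)$ be the set of nodes reachable from $v$ by paths consisting of OR nodes. Killing any node of $R(v)$ finishes $v$. While an AND node remains, form these candidate sets:

- the set $\{a\}$, for each AND node $a$;
- a greedy hitting set for $\{R(v): v\text{ is an out-neighbor of }a\}$, for each AND node $a$ that currently waits only for OR nodes.

Kill the cheapest candidate and clear the graph. When only OR nodes remain, apply Proposition 3.

**Theorem 5** ([5]). *This algorithm returns a solution of weight at most $(1+n_a(1+\ln\Delta))\,\mathrm{OPT}$.*

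*Proof.* Each candidate finishes its node $a$, so there are at most $n_a$ rounds. The final step costs at most OPT by Propositions 1 and 3. We show that each round costs at most $(1+\ln\Delta)\,\mathrm{OPT}$.

Let $K$ be an optimal solution of the current graph, so that $w(K)\le\mathrm{OPT}$. If $K$ contains an AND node $a$, the candidate $\{a\}$ is cheap enough. Otherwise, let $a$ be the first AND node in a schedule for $K$. Every node that is killed or scheduled before $a$ is an OR node, and this includes each out-neighbor $v$ of $a$. Starting from $v$ and stepping to killed or earlier out-neighbors, we reach $K$ through OR nodes only. Thus $K$ meets each such $R(v)$, and the greedy candidate for $a$ weighs at most $(1+\ln\Delta)\,w(K)$. ∎

Theorems 4 and 5 together prove Theorem 1.
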